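# A Short Proof of Universality for Portfolios Based on the Weak Aggregating Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Yang (2016) applied the *weak aggregating algorithm* (WAA) to all *constant rebalanced portfolios* and called the resulting strategy *WAAC*. Their main result bounds its regret against the *best constant rebalanced portfolio* and asserts that it is universal. We prove this result from one pointwise use of the arithmetic–geometric mean inequality and the volume of a scaled simplex. The key observation is that tomorrow's weight of an expert is a geometric mean of three functions, each with integral at most one. The proof covers every number of stocks and every horizon, needs no positive lower bound on the price relatives, and does not modify the strategy. It gives a smaller bound than the original one, and an example shows that the leading constant is sharp for WAAC.

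**Keywords** Online portfolio selection · Universal portfolio · Weak aggregating algorithm · Arithmetic–geometric mean inequality

## 1 Introduction

Cover (1991) showed that an investor with no statistical model of the market can match the growth rate of the *best constant rebalanced portfolio* (BCRP). His *universal portfolio* averages all *constant rebalanced portfolios* (CRPs), weighting each by the wealth it has earned. The *weak aggregating algorithm* (WAA) of Kalnishkan and Vyugin (2008) leads to a slower rule, in which that wealth is raised to the power $1/\sqrt t$ on day $t$. Zhang and Yang (2016) studied this rule for two sets of experts. Single stocks give the strategy WAAS, and all CRPs give the strategy WAAC. Their main result consists of a regret bound for WAAC and its universality (their Theorems 3 and 4).

Their argument starts from a guarantee for bounded gains, quoted from Levina et al. (2010). It continues with a Taylor expansion at the BCRP and an estimate for the volume of a ball, which is stated for at most 12 stocks. To allow price relatives near zero, it then smooths the prices and the portfolios and restarts the strategy in stages, following Helmbold et al. (1998).

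The proof given here needs none of these steps and quotes no result on online learning. It consists of Lemma 1 and Sect. 5. The simplification lies in Lemma 1, where a single inequality between three numbers accounts for both the day's trading and the change of learning rate. The standard analyses of exponential weights treat these separately.

Sect. 2 fixes the notation, states the result to be proved and reviews the closest arguments. Sect. 3 proves the basic inequality for the WAA. Sects. 4 and 5 apply it to WAAS and WAAC. Sect. 6 shows that the bound for WAAC is asymptotically attained, and Sect. 7 concludes.

## 2 Notation and Literature Review

There are $N\ge2$ stocks; with one stock all strategies coincide. The price relatives on day $t$ form a nonzero vector $\mathbf x_t\in[0,\infty)^N$. A portfolio is a point of the simplex

$$\mathbf B=\Big\{\mathbf b=(b^1,\dots,b^N):\ b^i\ge0,\ \sum_{i=1}^N b^i=1\Big\},$$

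whose vertices are $\mathbf e^1,\dots,\mathbf e^N$. The wealth of the CRP $\mathbf b$ and the wealth of an investor who holds $\mathbf b_1,\mathbf b_2,\dots$ are

$$S_T(\mathbf b)=\prod_{t=1}^T\mathbf b\cdot\mathbf x_t,\qquad \hat S_T=\prod_{t=1}^T\mathbf b_t\cdot\mathbf x_t,$$

with $S_0=\hat S_0=1$. The BCRP $\mathbf b_T^*$ maximizes $S_T$ over $\mathbf B$. The investor's regret is

$$R_T=\ln\frac{S_T(\mathbf b_T^*)}{\hat S_T}=\sum_{t=1}^T\ln(\mathbf b_T^*\cdot\mathbf x_t)-\sum_{t=1}^T\ln(\mathbf b_t\cdot\mathbf x_t).$$

A strategy is *universal* if

$$\lim_{T\to\infty}\ \sup_{\mathbf x_1,\dots,\mathbf x_T}\frac{R_T}{T}\le0. \tag{1}$$

Zhang and Yang (2016) normalize the prices so that $\max_i x_t^i=1$. Their Theorem 3 states that if $x_t^i\ge a>0$ for all $i$ and $t$, then WAAC satisfies

$$R_T\le\frac{N^2}{2a^2}+\Big(\frac N2\ln T+(\ln a)^2\Big)\sqrt T,\qquad T=1,2,\dots \tag{2}$$

Their Theorem 4 states that WAAC satisfies (1) without the lower bound $a$.

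The shortest earlier route to these statements that we know of comes from the general theory of exponential weights. It has three steps.

1. Jensen's inequality under the current normalized weights compares the investor's gain with a mixture of the experts' gains. This is the exp-concavity, or mixability, step (Hazan et al. 2007).
2. A second argument handles the decreasing learning rate. One may use Jensen's inequality again, now under the prior (Chernov and Zhdanov 2010; Paris 2021, Lemma 4.1). Alternatively, one may use regularization by relative entropy (van der Hoeven et al. 2018, Lemma 1).
3. The simplex is shrunk towards the BCRP (Blum and Kalai 1997).

Orabona (2019) combines such steps for the Aggregating Algorithm with a varying rate and a uniform prior. We therefore claim no novelty for the order of our bound or for its independence of $a$.

Our proof keeps Step 3, which is Blum and Kalai's idea. It replaces Steps 1 and 2 by the pointwise inequality (6), which only has to be integrated. Mixture losses, normalizing constants, relative entropies and Jensen's inequality for integrals do not appear. The saving over this general route is one step out of three.

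Two further debts should be recorded. The invariant that weights measured relative to the investor have total mass at most one is taken from Chernov and Zhdanov (2010). Also, the right-hand side of (6) is the update rule of a different algorithm, the online Soft-Bayes of Orseau et al. (2017), who estimate it using the concavity of the logarithm. What we add is the observation that the WAA update is exactly the geometric mean of the same three terms, and that this identity yields the invariant directly.

## 3 The WAA and Its Basic Inequality

Let $q$ be a probability measure on $\mathbf B$, the prior on the experts. On day $t$ the WAA holds the portfolio

$$\mathbf b_t=\frac{\int_{\mathbf B}\mathbf b\,S_{t-1}(\mathbf b)^{1/\sqrt t}\,q(d\mathbf b)}{\int_{\mathbf B}S_{t-1}(\mathbf b)^{1/\sqrt t}\,q(d\mathbf b)}. \tag{3}$$

Suppose that $S_T>0$ on a set of positive $q$-measure. For each $t\le T$, both $S_{t-1}(\mathbf b)$ and $\mathbf b\cdot\mathbf x_t$ are positive on that set. Hence (3) is well defined and $\mathbf b_t\cdot\mathbf x_t>0$.

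**Lemma 1** *Let $T\ge1$, and let $S_T>0$ on a set of positive $q$-measure. Then the WAA satisfies*

$$\int_{\mathbf B}\big(S_T(\mathbf b)/\hat S_T\big)^{1/\sqrt T}\,q(d\mathbf b)\le1. \tag{4}$$

*Proof* Put $\eta_t=1/\sqrt{\min(t,T)}$ and

$$w_t(\mathbf b)=\Big(\frac{S_{t-1}(\mathbf b)}{\hat S_{t-1}}\Big)^{\eta_t},\qquad z_t(\mathbf b)=\frac{\mathbf b\cdot\mathbf x_t}{\mathbf b_t\cdot\mathbf x_t}.$$

Fix $t\le T$. By (3), $\mathbf b_t$ is the $w_t$-weighted mean of $\mathbf b$, so

$$\int w_tz_t\,dq=\int w_t\,dq. \tag{5}$$

Write $\eta=\eta_{t+1}$ and $\rho=\eta_{t+1}/\eta_t$, so that $0<\eta\le\rho\le1$ and $w_{t+1}=w_t^{\rho}z_t^{\eta}$. The weighted arithmetic–geometric mean inequality gives

$$w_{t+1}=(w_tz_t)^{\eta}\;w_t^{\,\rho-\eta}\;1^{1-\rho}\ \le\ \eta\,w_tz_t+(\rho-\eta)\,w_t+(1-\rho). \tag{6}$$

Integrating and using (5), we get $\int w_{t+1}\,dq\le\rho\int w_t\,dq+1-\rho$. Since $w_1=1$, induction gives $\int w_{T+1}\,dq\le1$, which is (4). □

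## 4 The Strategy WAAS and Its Competitive Performance

WAAS is the rule (3) with mass $1/N$ on each vertex $\mathbf e^i$ (Zhang and Yang 2016, Eq. 7). Its benchmark is the best stock. If every stock ends with zero wealth, there is nothing to prove.

**Theorem 1** *For every $T\ge1$ and every stock $i$ with $S_T(\mathbf e^i)>0$, WAAS satisfies*

$$\ln\hat S_T\ge\ln S_T(\mathbf e^i)-\sqrt T\ln N.$$

*Proof* Keep only the term of $\mathbf e^i$ in (4) and take logarithms. □

This gives Theorems 1 and 2 of Zhang and Yang (2016), without the term $(\ln a)^2\sqrt T$ and without restarts.

## 5 The Strategy WAAC and Its Universality

WAAC is the rule (3) with $q$ the uniform probability measure on $\mathbf B$ (Zhang and Yang 2016, Eq. 13). Lemma 1 always applies to it, because $S_T(\mathbf b)>0$ whenever all coordinates of $\mathbf b$ are positive.

**Theorem 2** *For every $T\ge1$ and all nonzero $\mathbf x_1,\dots,\mathbf x_T\in[0,\infty)^N$, WAAC satisfies*

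$$R_T\ \le\ \sqrt T\,\Big(1+(N-1)\ln\big(1+\sqrt T\big)\Big)\ \le\ N+\frac N2\sqrt T\ln T. \tag{7}$$

*In particular, (2) holds for every $a\in(0,1]$.*

*Proof* Let $s=\sqrt T$ and

$$C=\Big\{\frac{s\,\mathbf b_T^*+\mathbf b}{s+1}:\ \mathbf b\in\mathbf B\Big\}\subseteq\mathbf B.$$

This is a copy of the $(N-1)$-dimensional simplex $\mathbf B$ scaled by $1/(s+1)$, so $q(C)=(s+1)^{-(N-1)}$. Every $\mathbf c\in C$ satisfies $\mathbf c\cdot\mathbf x_t\ge\frac{s}{s+1}\,\mathbf b_T^*\cdot\mathbf x_t$ on each of the $T=s^2$ days. Therefore

$$S_T(\mathbf c)^{1/s}\ge(1+1/s)^{-s}\,S_T(\mathbf b_T^*)^{1/s}\ge e^{-1}S_T(\mathbf b_T^*)^{1/s}.$$

Restricting the integral in (4) to $C$ gives

$$(s+1)^{-(N-1)}\,e^{-1}\,e^{R_T/s}\le1,$$

which is the first inequality in (7).

For the second, both $s$ and $s\ln(1+s)$ are at most $1+s\ln s$. This follows from $\ln y\le y-1$ at $y=1/s$ and at $y=1+1/s$, respectively. The middle expression in (7) is thus at most $N(1+s\ln s)$, as required. Finally, $N\le N^2/(2a^2)$ for $N\ge2$ and $0<a\le1$, which gives (2). □

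**Theorem 3** *WAAC is universal over all sequences of nonzero, nonnegative vectors of price relatives.*

*Proof* The bound (7) does not depend on the prices and is $o(T)$. The sequence $\mathbf x_t=(1,\dots,1)$ has $R_T=0$. Hence the limit in (1) exists and equals zero. □

## 6 Worst-Case Analysis

The proof of the main result is now complete. The following example shows that it loses nothing to first order.

**Proposition 1** *For fixed $N\ge2$, WAAC satisfies*

$$\sup_{\mathbf x_1,\dots,\mathbf x_T}R_T=\big(1+o(1)\big)\,\frac{N-1}{2}\sqrt T\ln T\qquad(T\to\infty).$$

*Proof* The upper bound is the first inequality in (7). For the lower bound, let $T\ge3$, $m=\lfloor T/\ln T\rfloor$ and $r=\sqrt{T-m}$. Take $\mathbf x_t=(1,\dots,1)$ on the first $T-m$ days and $\mathbf x_t=\mathbf e^1$ on the last $m$ days. Then $S_T(\mathbf b_T^*)=1$ and $\hat S_{T-m}=1$.

On day $t=T-m+k+1$, where $0\le k<m$, we have $S_{t-1}(\mathbf b)=(b^1)^k$. Under $q$, the coordinate $b^1$ has the distribution $\mathrm{Beta}(1,N-1)$. Under the weights in (3) it therefore has the distribution $\mathrm{Beta}(1+k/\sqrt t,\,N-1)$, whose mean is $b_t^1$. It follows that

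$$-\ln(\mathbf b_t\cdot\mathbf x_t)\ge1-b_t^1=\frac{N-1}{N+k/\sqrt t}\ge\frac{N-1}{N+k/r}.$$

Summing over $k$ and comparing with an integral gives

$$R_T\ge(N-1)\,r\ln\Big(1+\frac{m}{Nr}\Big).$$

Here $r\sim\sqrt T$, and the logarithm is asymptotic to $\frac12\ln T$. □

## 7 Conclusions

Measured relative to the investor's wealth, the next WAA weight is a geometric mean of the current weight, the current weight times the day's relative return, and the constant one. The total weight therefore never exceeds one. Restricting this total to a vertex gives the guarantee for WAAS. Restricting it to a small simplex at the BCRP gives the regret bound and the universality of WAAC, with the sharp leading constant.
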